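# A SHORT CONVERGENCE PROOF FOR THE MORÉ–THUENTE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moré and Thuente proved that, for a continuously differentiable function and suitable bounds on the step, their line search either stops at a point of a set $T(\mu)$ of acceptable steps, or converges to a point of $T(\mu)$ near which the derivative oscillates. We give a short proof of this theorem. The proof compares the limit with the points already tried, and so avoids showing that each search interval contains an acceptable step. It also identifies a side of the limit on which oscillation must occur, and it shows that the first part of the theorem, termination or convergence, needs only differentiability.

## 1 Introduction

Let $\phi$ be a differentiable function on $[0,\alpha_{max}]$ with $\phi'(0)<0$, and let $\mu,\eta\in(0,1)$. A line search looks for a step $\alpha>0$ that meets the sufficient decrease condition

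$$\phi(\alpha)\le\phi(0)+\mu\phi'(0)\alpha \tag{1.1}$$

and the curvature condition

$$|\phi'(\alpha)|\le\eta|\phi'(0)|. \tag{1.2}$$

In applications $\phi$ is the restriction of an objective function to a descent direction, and trial steps are confined to $[\alpha_{min},\alpha_{max}]$, where $0\le\alpha_{min}<\alpha_{max}<\infty$. We write $T(\mu)$ for the set of steps that satisfy (1.1) and (1.2) with $\eta=\mu$.

Moré and Thuente [9] analyzed a search for $T(\mu)$ that goes back to Moré and Sorensen [8] and is closely related to that of Al-Baali and Fletcher [1]. Their main result [9, Theorem 2.3] assumes that $\phi'$ is continuous and that the bounds satisfy condition (2.4) below. It states that an infinite run converges to a point of $T(\mu)$, and that $\phi'-\mu\phi'(0)$ changes sign arbitrarily close to this point. The proof rests on an existence theorem [9, Theorem 2.1] that places an acceptable step in each search interval. Later work has kept this approach: Ferry, Gill, Wong, and Zhang [4] extend the existence theorem to piecewise smooth functions, and Labryga, Prusina, and Laue [6] build on it directly.

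We use no existence theorem. The search always keeps its best point, so the limit is at least as good as every point that was tried. This one inequality gives sufficient decrease at the limit, gives the curvature condition by the definition of the derivative, and locates the sign changes.

The general ideas have precedents. Keeping the best point in a shrinking bracket is the principle of golden section search and its relatives; see Brent [2]. Arguments at the common point of nested intervals are also standard; see, for example, Fletcher [5], Lewis and Overton [7], Burke and Engle [3], and Younes [10]. Those arguments concern other updating rules, and their emphasis is on $\mu<\eta$. The only earlier proof of the full theorem that we know is the one in [9].

Section 2 defines the algorithm. Section 3 proves the theorem and compares the proof with that of [9]. Section 4 gives two examples showing that both kinds of infinite run described by the theorem occur.

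## 2 The Search Algorithm

As in [8, 9], we work with

$$\psi(\alpha)=\phi(\alpha)-\phi(0)-\mu\phi'(0)\alpha .$$

Then $\psi(0)=0$ and $\psi'(0)<0$. With $c=2\mu|\phi'(0)|>0$,

$$T(\mu)=\{\alpha:\ \psi(\alpha)\le0,\ \ 0\le\psi'(\alpha)\le c\}. \tag{2.1}$$

The algorithm maintains a closed interval $I_k$ with distinct endpoints $l_k$ and $u_k$, which may come in either order.

**Search Algorithm.** Start from $(l_0,u_0)=(0,\infty)$. For $k=0,1,\ldots$, choose a trial value $\alpha_k\in I_k\cap[\alpha_{min},\alpha_{max}]$. Stop if $\alpha_k\in T(\mu)$. Otherwise set

$$(l_{k+1},u_{k+1})=\begin{cases}(l_k,\alpha_k)&\text{if }\psi(\alpha_k)>\psi(l_k),&\text{(U1)}\\ (\alpha_k,u_k)&\text{if }\psi(\alpha_k)\le\psi(l_k)\text{ and }\psi'(\alpha_k)(l_k-\alpha_k)>0,&\text{(U2)}\\ (\alpha_k,l_k)&\text{if }\psi(\alpha_k)\le\psi(l_k)\text{ and }\psi'(\alpha_k)(l_k-\alpha_k)<0.&\text{(U3)}\end{cases}$$

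It is understood, as in [9], that $\alpha_k\ne l_k$ and that the endpoints remain distinct. Both requirements are automatic if $\alpha_k$ is not an endpoint of $I_k$.

The intervals are nested, and each finite endpoint is $0$ or a rejected trial value. In particular, *no endpoint belongs to $T(\mu)$*. The update keeps the best point and looks downhill from it:

$$\psi(l_k)=\min\{\psi(0),\psi(\alpha_0),\ldots,\psi(\alpha_{k-1})\}, \tag{2.2}$$

$$\psi'(l_k)(u_k-l_k)<0. \tag{2.3}$$

For $u_k=\infty$ we read (2.3) as $\psi'(l_k)<0$. Both relations hold for $k=0$, and each case clearly preserves (2.2). Case U1 preserves (2.3) because $\alpha_k$ and $u_k$ are on the same side of $l_k$. Case U2 does so because $l_k$ and $u_k$ are on opposite sides of $\alpha_k$. In case U3 the required inequality is the test itself. The three cases are exhaustive, since $\psi(\alpha_k)\le\psi(l_k)\le0$ and $\psi'(\alpha_k)=0$ would imply $\alpha_k\in T(\mu)$.

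Call a step $\alpha$ *short* if $\psi(\alpha)\le0$ and $\psi'(\alpha)<0$. In this language, the assumptions (2.6) and (2.7) of [9] say that

$$\alpha_{min}\text{ is short and }\alpha_{max}\text{ is not short.} \tag{2.4}$$

The trial values are subject to three safeguards, with constants $\delta_{max}>1$ and $0<\delta_{min}<1$.

**G1.** If $\alpha_0,\ldots,\alpha_k$ are all short and $u_{k+1}=\infty$, then $\alpha_{k+1}\ge\min\{\delta_{max}\alpha_k,\alpha_{max}\}$.

**G2.** If none of $\alpha_0,\ldots,\alpha_k$ is short, $0\in I_{k+1}$, and $\alpha_{min}>0$, then $\alpha_{k+1}\le\max\{\delta_{min}\alpha_k,\alpha_{min}\}$.

**G3.** If some $I_k$ lies in $[\alpha_{min},\alpha_{max}]$ and the search never stops, then the lengths of the intervals tend to zero.

These rules are part of the algorithm of [9], which enforces G3 by bisecting whenever two trials fail to shrink the interval by a fixed factor. We assume nothing else about the choice of trial values.

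## 3 Convergence of the Search

The following result contains Theorem 2.3 of [9]. That theorem assumes that $\phi'$ is continuous everywhere, and for $\psi(\alpha^*)<0$ it asserts only a sign change on at least one of $[l_k,\alpha^*]$ and $[\alpha^*,u_k]$.

**Theorem 3.1** *Let $\phi$ be differentiable on $[0,\alpha_{max}]$ with $\phi'(0)<0$, let $\mu\in(0,1)$, and assume* (2.4). *Then either the safeguarded search stops at some $\alpha_k\in T(\mu)$, or $\{\alpha_k\}$ converges to a point $\alpha^*\in T(\mu)$ with $\psi'(\alpha^*)=0$.*

*In the second case, if $\phi'$ is continuous at $\alpha^*$, then there is an index $k_0$ such that, for all $k\ge k_0$, we have $l_k<\alpha^*<u_k$ and $\psi'$ takes both positive and negative values on*

$$J_k=\begin{cases}[l_k,\alpha^*]&\text{if }\psi(\alpha^*)=0,\\ [\alpha^*,u_k]&\text{if }\psi(\alpha^*)<0.\end{cases}$$

**Proof.** Suppose that the search never stops.

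*Step 1: The intervals shrink to a point.* If $u_k=\infty$ for all $k$, then $\alpha_k=l_{k+1}$ is always short, by (2.2) and (2.3). Since $\alpha_0>0$, rule G1 makes $\alpha_{max}$ a trial value, contrary to (2.4).

If $\alpha_{min}>0$ and $0\in I_k$ for all $k$, then $I_{k+1}=[0,\alpha_k]$. Thus $\psi(\alpha_k)>\psi(0)=0$ in case U1, and $\psi'(\alpha_k)>0$ by (2.3) in the other cases. No trial value is short, so G2 makes $\alpha_{min}$ a trial value, again contrary to (2.4).

Hence some $I_k$ lies in $[\alpha_{min},\alpha_{max}]$. By G3, the sequences $l_k$, $u_k$, and $\alpha_k$ converge to the common point $\alpha^*$ of the intervals. From now on we consider only bounded $I_k$.

*Step 2: The limit is acceptable.* By (2.2) the values $\psi(l_k)$ are nonincreasing, and their limit is $\psi(\alpha^*)$. Thus (2.2) gives

$$\psi(\alpha^*)\le\psi(l_k)\le\min\{0,\psi(u_k)\}. \tag{3.1}$$

Suppose that $\psi'(\alpha^*)\ne0$. By the definition of the derivative, for large $k$ the difference $\psi(\alpha)-\psi(\alpha^*)$ has the sign of $\psi'(\alpha^*)(\alpha-\alpha^*)$ throughout $I_k$. By (3.1) this difference is nonnegative at both endpoints, so $\alpha^*$ is itself an endpoint and the other endpoint has a larger value. Hence $\alpha^*=l_k$ and $\psi'(l_k)(u_k-l_k)>0$, contrary to (2.3).

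Therefore $\psi'(\alpha^*)=0$, and $\alpha^*\in T(\mu)$ by (2.1) and (3.1). It follows that $\alpha^*$ is never an endpoint.

*Step 3: The derivative changes sign.* Assume that $\phi'$ is continuous at $\alpha^*$. Choose $k_0$ so that $\psi'\le c$ on $I_{k_0}$ and, if $\psi(\alpha^*)<0$, so that also $\psi<0$ on $I_{k_0}$. Let $k\ge k_0$. Since endpoints are not in $T(\mu)$, (2.1) shows that $\psi'<0$ at any endpoint of $I_k$ where $\psi\le0$. This applies to $l_k$, so (2.3) gives $l_k<\alpha^*<u_k$. It also applies to $u_k$ if $\psi(\alpha^*)<0$.

Write $J_k=[a,b]$. In both cases $\psi'$ is negative at one end of $J_k$, and (3.1) gives $\psi(a)\le\psi(b)$. If $\psi'$ were nowhere positive on $J_k$, then $\psi$ would be nonincreasing and nonconstant there, and so $\psi(a)>\psi(b)$. Hence $\psi'$ takes both signs on $J_k$. ■

Step 1 is a condensed form of the argument for Theorem 2.2 of [9], and the signs of $\psi'$ at the endpoints in Step 3 are found as in [9]. The simplification comes from the first inequality in (3.1), which is not used there.

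Moré and Thuente cut each $I_k$ down to a maximal subinterval, starting at $l_k$, on which $\psi\le0$. They minimize $\psi$ on that subinterval and show that the minimizer is interior. They then pass to the limit along these minimizers by the continuity of $\phi'$. Step 2 replaces this whole construction by the definition of the derivative at one point. Inequality (3.1) also supplies $\psi(\alpha^*)\le\psi(u_k)$, which merges their two sign-change arguments into one and sharpens the conclusion.

Assumption (2.4) was used only to exclude a short trial at $\alpha_{max}$ and a trial at $\alpha_{min}$ that is not short. If the search is made to stop at these two events, as in [9], then the conclusions about infinite runs hold without (2.4).

The known termination results follow at once.

**Corollary 3.2** *Under the assumptions of Theorem* 3.1, *let $\phi'$ be continuous on $[0,\alpha_{max}]$.*

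(a) *If the search never stops, then there is a monotone sequence $\beta_j\to\alpha^*$ with $\psi'(\beta_j)\psi'(\beta_{j+1})<0$. In particular, the search stops if $\psi'$ has finitely many zeros.*

(b) *If the stopping test is replaced by* (1.1) *and* (1.2) *with $\eta>\mu$, then the search stops.*

**Proof.** The intervals $J_k$ shrink to $\alpha^*$ from one side, and $\psi'$ takes both signs on each $J_k\setminus\{\alpha^*\}$. We can therefore choose points of alternating sign that approach $\alpha^*$ monotonically. A zero of $\psi'$ lies between any two consecutive points. This proves (a).

For (b), an infinite run with the relaxed test is also an infinite run of the original search. Hence $l_k\to\alpha^*>0$ and $\phi'(l_k)\to\mu\phi'(0)$. For large $k$, the point $l_k$ is then a trial value that satisfies (1.1) and (1.2), a contradiction. ■

## 4 Examples

We show that both cases in the definition of $J_k$ occur, and that in neither case need $\psi'$ change sign on the other side of $\alpha^*$. Let $s(x)=\sin(\pi\log_2|x|)$, and define the continuously differentiable functions

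$$g_1(x)=\begin{cases}-x^2s(x),&x<0,\\ x^2,&x\ge0,\end{cases}\qquad g_2(x)=\begin{cases}x^2,&x\le0,\\ x^2\,(5-4s(x)),&x>0.\end{cases}$$

Table 4.1 lists their values and derivatives at the points $x_k=(-\tfrac12)^k$, $k\ge-1$.

**Table 4.1:** Values and derivatives at $x_k$

| | $g_1$ | $g_1'$ | $g_2$ | $g_2'$ |
|---|---|---|---|---|
| $k$ odd | $0$ | $\pi x_k/\ln2<0$ | $x_k^2$ | $2x_k<0$ |
| $k$ even | $x_k^2$ | $2x_k>0$ | $\frac54x_{k-1}^2$ | $(10-4\pi/\ln2)\,x_k<0$ |

For $g=g_1$ or $g=g_2$, put $\psi(\alpha)=g(\alpha-2)-g(-2)$. Then $\psi'(0)<0$, and $\psi$ is the auxiliary function of

$$\phi(\alpha)=\psi(\alpha)+\frac{\mu}{1-\mu}\,\psi'(0)\,\alpha .$$

Take $\alpha_{min}=0$ and $\alpha_0=\alpha_{max}=3$, and let each later trial value be the midpoint of the current interval. Since $\psi(3)=1$, condition (2.4) and the safeguards hold.

Because $x_{k+1}=\frac12(x_{k-1}+x_k)$, induction with Table 4.1 shows that $\alpha_k=2+x_k$, with case U1 for even $k$ and case U2 for odd $k$. Every trial value has $\psi>0$ or $\psi'<0$, so the search never stops, and $\alpha^*=2$. For $g_1$ we have $\psi(\alpha^*)=0$, and $\psi'>0$ everywhere to the right of $\alpha^*$. For $g_2$ we have $\psi(\alpha^*)=-4$, and $\psi'<0$ everywhere to the left of $\alpha^*$.
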